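# The Price of Conjugacy: Exact Rates for Gaussian Process Regression with Fixed Quadratic Losses under Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression stays conjugate when the likelihood of each observation is replaced by a loss that is quadratic in the corresponding latent value. Robust and conjugate GPs (RCGPs) use this freedom to bound the influence of outliers. We determine the best accuracy of any such method, over all priors and losses fixed before the responses are seen. Consider $n$ grid points in $[0,1]^d$, Gaussian noise of level $\sigma\le1$, and up to $q\ge1$ adversarial outliers. For a Hölder function or a Matérn draw of smoothness $s$, the best pointwise root mean square error of the posterior mean is of order
$$(\sigma^2/n)^{s/(2s+d)}+(q/n)^{s/(s+d)}.$$
A suitably tuned RCGP attains this rate, so no other loss of this kind improves it. The second term does not decrease with the noise. With exact data and one outlier, the best conjugate rate is therefore $n^{-s/(s+d)}$, even if the true prior is known. In contrast, $O(\log\log n)$ recentred RCGP fits, tuned to $s$, $\sigma$ and $q$, reach the optimal rate $n^{-s/d}$ up to a factor $\sqrt{\log n}$.

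## 1 Introduction

GPs owe much of their popularity to conjugacy, which reduces conditioning to one linear solve. They are also very accurate when observations are nearly exact, as in the emulation of simulators. A function of smoothness $s$ in $d$ dimensions can then be recovered at rate $n^{-s/d}$. However, one failed simulator run can move the posterior mean arbitrarily far.

Altamirano, Briol and Knoblauch (2024) showed that conjugacy does not force this failure. Their RCGP replaces the likelihood by a weighted score-matching loss. The posterior remains Gaussian and its influence function is bounded. They propose the method for interpolation as well as noisy regression, and leave considerable freedom in the choice of weights.

Bounded influence does not say how much accuracy survives contamination. We ask how accurate a posterior of this form can be when its prior and its loss are both chosen optimally.

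**Existing Work.** RCGPs are known to be sensitive to the function at which their weights are centred (Altamirano et al., 2024; Ament et al., 2024). Later methods centre the weights at an earlier prediction (Duran-Martin et al., 2024; Laplante et al., 2025; Ezzerg et al., 2025). These works give failure cases and upper bounds for particular weights. They do not rule out that a better fixed loss would make recentring unnecessary.

A second line of work studies rates under contamination. Wynne et al. (2021) bound the error of standard GP means under corrupted observations. For Lipschitz functions at a fixed noise level, Zhao and Wan (2024) obtain the uniform rate $n^{-1/(2+d)}+(q/n)^{1/(1+d)}$, up to logarithms. Moradi et al. (2025) give upper bounds for cubic smoothing splines and smaller lower bounds for arbitrary estimators. Lower bounds for arbitrary estimators cannot detect a cost of conjugacy.

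Closest in spirit are the lower bounds for all linear estimators of Donoho and Johnstone (1998), and for all GP priors of Giordano et al. (2022). Both concern clean data and use linearity in the observations. An RCGP mean is nonlinear, since the data also enter the matrix that is inverted.

**Contributions.** We prove a lower bound for every GP prior combined with any fixed losses that are quadratic in one latent value each [Proposition 3.1]. The losses may differ between observations, be discontinuous in the response, and come from no statistical model. To our knowledge, this is the first rate lower bound for this class. When all observations share one loss and $s>d/2$, a single outlier also slows the error averaged over the design [Proposition 3.2].

An RCGP with the original inverse multi-quadric (IMQ) weight and a piecewise polynomial kernel matches the pointwise bound up to a constant [Proposition 3.3]. Finally, we compare with unrestricted estimators [Proposition 3.4]. Conjugacy costs nothing in rate at a fixed noise level, and costs a power of $n/q$ for exact data.

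Section 2 defines the class of methods and the risk. Section 3 states the results, and Section 4 specialises them to common kernels. All proofs are in Appendix A.

## 2 Background

**Conjugate Gaussian Processes.** Take inputs $x_1,\dots,x_n$ and a prior $\mathcal{GP}(m,k)$. Write $\mathbf f=(f(x_i))_i$, $\mathbf m=(m(x_i))_i$ and $K_{ij}=k(x_i,x_j)$. The matrix $K$ may be singular. By a *conjugate GP* we mean a generalised posterior (Bissiri et al., 2016) of the form
$$p(df\mid\mathbf y)\propto p(df)\exp\Big\{-\sum_{i=1}^n\Big(\tfrac12a_i(y_i)f(x_i)^2-b_i(y_i)f(x_i)\Big)\Big\}.\tag{1}$$
Here $a_i,b_i:\mathbb R\to\mathbb R$ are arbitrary measurable functions for which (1) is proper for every $\mathbf y$. This is automatic when all $a_i\ge0$. The choices $m,k,a_i,b_i$ may depend on the design and on every problem parameter, but not on the responses. We write $\mu$ for the posterior mean.

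An RCGP with a fixed weight $w$ and model noise variance $\tau^2$ is the case
$$a_i(y)=2\tau^{-4}w(x_i,y)^2,\qquad b_i(y)=y\,a_i(y)-\tau^2a_i'(y).\tag{2}$$
Standard GPs, heteroskedastic GPs, and GPs fitted to clipped observations also have the form (1).

**Contamination and Risk.** The design consists of the $n=M^d\ge3$ midpoints of the regular partition of $[0,1]^d$. The clean data are $y_i=f(x_i)+\varepsilon_i$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$, and are independent of $f$.

A *contamination* replaces at most $q$ responses, where $1\le q\le n$. It may depend on $f$, on $\mathbf y$ and on further randomness. We fix $s>0$ and consider two models for $f$.

- **(H)** The function $f$ lies in the unit ball of the Hölder space $C^s([0,1]^d)$.
- **(M)** The function $f$ is a centred stationary GP whose spectral density lies between two positive multiples of $(1+|\xi|^2)^{-s-d/2}$. The Matérn process of smoothness $s$ is an example.

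An estimator $\hat f$ computed from the contaminated data has risk
$$R(\hat f)=\sup_{\text{contaminations}}\ \sup_{x\in[0,1]^d}\big(\mathbb E|\hat f(x)-f(x)|^2\big)^{1/2}.$$
Under (H) we also take the supremum over $f$. Under (M) the expectation includes $f$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, $d$ and the spectral density.

## 3 Methodology

We first bound the risk of every conjugate GP from below, then attain the bound, and finally compare with arbitrary estimators. The two rates involved are
$$\rho_{\rm conj}=\Big(\frac{\sigma^2}n\Big)^{\frac s{2s+d}}+\Big(\frac qn\Big)^{\frac s{s+d}},\qquad
\rho_\star=\Big(\frac{\sigma^2}n\Big)^{\frac s{2s+d}}+\Big(\frac{\sigma q}n\Big)^{\frac s{s+d}}+\Big(\frac qn\Big)^{\frac sd}.$$

**The Lower Bound.** The following is our main result.

**Proposition 3.1.** *Under (H) or (M), every conjugate GP (1) satisfies $R(\mu)\gtrsim\rho_{\rm conj}$.*

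The term $(q/n)^{s/(s+d)}$ is proved in a stronger form. It holds for any noise independent of $f$, and for outliers whose positions and values are deterministic. Comparing $\rho_{\rm conj}$ with $\rho_\star$, a conjugate GP pays for outliers as though the noise were as large as the signal.

The proof assigns to observation $i$ a weight $D_i$, which measures how much $y_i$ can change the gradient of its loss. We then construct one deterministic matrix $\Sigma$ that is smaller than every posterior covariance the method can produce. Robustness to $q$ outliers forces certain local averages of $f$ to have small variance under $\Sigma$. Accuracy on clean data forces the same averages to have large variance. The reason is that a single value $f(x_i)$ says little about a small local feature, so the method must amplify weak evidence to recover it. Comparing the two variances gives the bound.

The slowdown also affects averaged errors. Let $\bar R$ be defined like $R$, with the supremum over $x$ replaced by the average of the squared error over the design.

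**Proposition 3.2.** *Assume (H) or (M) with $s\ge d/2$, and let $q=1$. If $a_i$ and $b_i$ do not depend on $i$, then $\bar R(\mu)\gtrsim n^{-2s/(2s+d)}$ for every prior.*

**Attaining the Bound.** Partition $[0,1]^d$ into half-open dyadic cubes of side $h$, closed along the boundary of the domain. On each cube, let $\mathbf p(x)$ list a basis of the polynomials of degree at most $\lfloor s\rfloor$, orthonormal for the uniform probability measure. Define
$$k_{h,\tau}(x,x')=\tau^2\,\mathbf p(x)^\top\mathbf p(x')\,\mathbf 1\{x,x'\text{ lie in the same cube}\}.$$
For $h>1$, set $k_{h,\tau}=0$.

**Proposition 3.3.** *Assume (H) or (M). Consider the RCGP with prior $\mathcal{GP}(0,k_{h,\tau})$, model variance $\tau^2=\sigma^2+1/n$, and IMQ weight $w(x,y)=\frac{\tau}{\sqrt2}(1+y^2)^{-1/2}$. For a suitable $h\asymp\rho_{\rm conj}^{1/s}$, it satisfies $R(\mu)\lesssim\rho_{\rm conj}$.*

Once the kernel is tuned, no choice of losses in (1) improves on the weight of Altamirano et al. (2024) by more than a constant factor.

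**Refitting.** To leave the class (1), we use each fit as the prior mean of the next. Recentring is due to the works cited above, and fitting successive residuals is also used in robust polynomial regression (Kane et al., 2017). We take the plateau weight of Ezzerg et al. (2025).

Start from $\mu_0=0$. In round $j$, let $\mu_j$ be the RCGP mean for the same data, with prior $\mathcal{GP}(\mu_{j-1},k_{h_j,c_j})$, model variance $c_j^2$, and weight
$$w(x,y)=\frac{c_j}{\sqrt2}\Big(1+\big(|y-\mu_{j-1}(x)|/c_j-1\big)_+^2\Big)^{-1/2}.$$

**Proposition 3.4.** *Assume (H) or (M). Let $\theta=s/(s+d)$ and $J_n=\lceil\log\log n/\log(1/\theta)\rceil$.*

*(a) Every estimator satisfies $R(\hat f)\gtrsim\rho_\star$.*

*(b) There are deterministic $h_j,c_j$, depending on the problem parameters, such that for $1\le J\le J_n$,*
$$R(\mu_J)\lesssim\sqrt{\log n}\,\Big(\rho_\star+(q/n)^{\frac sd(1-\theta^J)}\Big).$$
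*In particular, $R(\mu_{J_n})\lesssim\sqrt{\log n}\,\rho_\star$. Under (M), part (b) needs only the upper bound on the spectral density.*

Part (a) is the usual two-point argument for contamination (Chen et al., 2016; Zhao and Wan, 2024), with the dependence on $\sigma$ retained.

## 4 Examples

**Emulation with One Failed Run.** Take $d=1$, $\sigma=0$ and $q=1$. Table 1 shows the rates when $f$ is a GP draw. The lower bounds allow the method to use the true kernel or any other. Two fits already improve the exponent for every Matérn kernel.

*Table 1: Risk with exact data and one outlier. The last two columns omit a factor $\sqrt{\log n}$.*

| Law of $f$ | Best conjugate GP | Two fits (upper bound) | Best estimator |
|---|---|---|---|
| Matérn 1/2 | $n^{-1/3}$ | $n^{-4/9}$ | $n^{-1/2}$ |
| Matérn 3/2 | $n^{-3/5}$ | $n^{-24/25}$ | $n^{-3/2}$ |
| Matérn 5/2 | $n^{-5/7}$ | $n^{-60/49}$ | $n^{-5/2}$ |

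**Squared Exponential Kernels.** If $f$ is a centred GP with a fixed squared exponential kernel, every conjugate GP has $R(\mu)\gtrsim q/n$ (Appendix A.1). On the other hand, Proposition 3.4(b) applies with every $s$. With exact data and one outlier, refitting can therefore beat any prescribed power of $n$, whereas (1) cannot beat $1/n$.

**Noisy Regression.** If $\sigma>0$ is fixed, then $\rho_{\rm conj}$ and $\rho_\star$ have the same order. The RCGP of Proposition 3.3 is then rate-optimal among all estimators, for every $q$.

## 5 Conclusion

Among posteriors of the form (1), a tuned RCGP has the best possible pointwise rate under contamination. This rate is optimal among all estimators at a fixed noise level, and polynomially suboptimal for exact data. In the latter case, further progress requires leaving the class (1). Recentring the weights $O(\log\log n)$ times is enough, up to a logarithmic factor.

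**Limitations and future work.** The lower bounds do not cover hyperparameters learned from the same responses. This excludes the quantile rule and cross-validation that Altamirano et al. (2024) use in practice. Some restriction is necessary, since an unrestricted data-dependent prior mean could be any estimator. Our upper bounds use a regular grid, piecewise polynomial kernels, and known $s$, $\sigma$ and $q$. We do not show that $\log\log n$ fits are necessary, and we do not determine the best averaged error when the losses vary with $i$.

## References

- Altamirano, M., Briol, F.-X. and Knoblauch, J. (2024). Robust and conjugate Gaussian process regression. *ICML*. arXiv:2311.00463.
- Ament, S. et al. (2024). Robust Gaussian processes via relevance pursuit. *NeurIPS*.
- Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. *JRSS B* 78.
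- Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.
- Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
- Duran-Martin, G. et al. (2024). Outlier-robust Kalman filtering through generalised Bayes. *ICML*.
- Ezzerg, A., Bogunovic, I. and Knoblauch, J. (2025). Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315.
- Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*. arXiv:2205.07764.
- Kane, D., Karmalkar, S. and Price, E. (2017). Robust polynomial regression up to the information theoretic limit. *FOCS*.
- Laplante, W., Altamirano, M., Duncan, A., Knoblauch, J. and Briol, F.-X. (2025). Robust and conjugate spatio-temporal Gaussian processes. *ICML*. arXiv:2502.02450.
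- Moradi, P., Akbarinodehi, H. and Maddah-Ali, M. A. (2025). Adversarial robustness of nonparametric regression. *NeurIPS*. arXiv:2505.17356.
- Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *JMLR* 2.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and van Zanten, H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* 3.
- Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR* 22.
- Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *AAAI*. arXiv:2305.16771.

---

# Supplementary Materials

## Notation

- We write $f_i=f(x_i)$, $\mu_i=\mu(x_i)$, $\boldsymbol\mu=(\mu_i)_i$ and $\mathbf e=\boldsymbol\mu-\mathbf f$.
- For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\preceq$ is the positive semidefinite order.
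- The $C^s$ norm is the maximum of the sup-norms of all derivatives up to order $\lceil s\rceil-1$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order.
- We set $\psi_i(y,u)=b_i(y)-a_i(y)u$ and $A(\mathbf y)=\operatorname{diag}(a_i(y_i))$.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

The bound $R(\mu)\gtrsim(\sigma^2/n)^{s/(2s+d)}$ follows from Proposition 3.4(a), whose proof does not use Proposition 3.1. Here we prove $R(\mu)\gtrsim(q/n)^{s/(s+d)}$.

Call a diagonal matrix $A$ *admissible* if $H_A=I+K^{1/2}AK^{1/2}$ is positive definite. In that case put $\Sigma_A=K^{1/2}H_A^{-1}K^{1/2}$. Write the prior vector as $\mathbf m+K^{1/2}\mathbf z$, with $\mathbf z$ standard normal. Then (1) is proper exactly when $A(\mathbf y)$ is admissible. The first-order condition for the posterior mode of $\mathbf z$ gives
$$\boldsymbol\mu=\mathbf m+K\big(\psi_i(y_i,\mu_i)\big)_{i}.\tag{3}$$

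**Lemma A.1.** *Let $A$ be admissible and let $D\succeq0$ be diagonal.*

1. *If $\mathbf u=K(\mathbf v-A\mathbf u)$, then $\mathbf u=\Sigma_A\mathbf v$.*
2. *The matrix $A+D$ is admissible, and $\Sigma_{A+D}\preceq\Sigma_A$.*
3. *We have $D\,\Sigma_{A+D}D\preceq D$.*

*Proof.* For part 1, put $\mathbf z=K^{1/2}(\mathbf v-A\mathbf u)$. Then $\mathbf u=K^{1/2}\mathbf z$ and $H_A\mathbf z=K^{1/2}\mathbf v$. Part 2 follows from $H_{A+D}\succeq H_A$.

For part 3, fix $\mathbf v$ and put $\mathbf z=H_{A+D}^{-1}K^{1/2}D\mathbf v$ and $\mathbf u=K^{1/2}\mathbf z=\Sigma_{A+D}D\mathbf v$. Then
$$\mathbf u^\top D\mathbf v=\mathbf z^\top H_{A+D}\mathbf z\ge\mathbf u^\top D\mathbf u.$$
Hence $0\le(\mathbf u-\mathbf v)^\top D(\mathbf u-\mathbf v)\le\mathbf v^\top D\mathbf v-\mathbf u^\top D\mathbf v$. ∎

The next lemma contains the main argument. It uses no geometry of the design.

**Lemma A.2.** *Partition $\{1,\dots,n\}$ into nonempty cells $T$ of size at most $N$. Let $\mathbf f$ be a square-integrable random vector, and let $(\omega_T)_T$ be centred orthonormal random variables. Let the noise be independent of $(\mathbf f,\omega)$. Suppose that, for some $p_0,\Delta\in(0,1]$ and $\kappa>0$:*

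- *(i) for $t=\pm1$, the event $E_t=\{\max_i|f_i-t|\le1/4\}$ has probability at least $p_0$;*
- *(ii) $\mathbb E[\omega_Tf_i]\ge\Delta$ whenever $i\in T$;*
- *(iii) $\sum_T\mathbb E\big[\,|\mathbb E[\omega_T\mid f_i]|\,(1+|f_i|)\big]\le\kappa\Delta$ for every $i$.*

*Suppose a conjugate GP has $\mathbb Ee_i^2\le\delta^2$ for all $i$, whenever a deterministic set of at most $q$ responses is replaced by deterministic values. Then*
$$\delta\ge\frac{p_0}{1664\,(2\kappa+1)^2}\min\{\Delta,\,q/N\}.$$

*Proof.* We may assume $\delta<\Delta/2$ and $\delta^2<9p_0/16$, since otherwise the claim holds. By (i), every constant $t_0$ satisfies
$$\mathbb E(t_0-f_i)^2\ge9p_0/16>\delta^2.\tag{4}$$
So no $\mu_i$ is deterministic. In particular, $K_{ii}>0$ for all $i$.

*Step 1: the functions $a_i$ and $b_i$ are bounded.* Suppose this fails for some $i$. Choose $y^{(l)}$ such that
$$(\alpha_l,\beta_l)=\big(a_i(y^{(l)})-a_i(0),\ b_i(y^{(l)})-b_i(0)\big)$$
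tends to infinity in norm, with direction converging to a unit vector $(\alpha,\beta)$.

Let $\boldsymbol\mu^l$ and $\boldsymbol\mu^0$ be the means when $y_i$ is replaced by $y^{(l)}$ and by $0$. Let $A^0$ be the diagonal matrix for the latter data. Subtracting the two instances of (3) and applying Lemma A.1(1) gives
$$\mu_i^l-\mu_i^0=[\Sigma_{A^0}]_{ii}\,(\beta_l-\alpha_l\mu_i^l),\qquad[\Sigma_{A^0}]_{ii}>0.$$
Dividing by $|(\alpha_l,\beta_l)|$ shows that every finite limit point $L$ of $\mu_i^l$ satisfies $\beta=\alpha L$. This forces $\alpha\ne0$ and $L=\beta/\alpha$. Thus $\liminf_l|\mu_i^l-f_i|\ge|t_0-f_i|$ for a deterministic $t_0$. Fatou's lemma then contradicts (4).

*Step 2: a reference covariance.* Write $\operatorname{osc}$ for the supremum minus the infimum over $y\in\mathbb R$. Define
$$D_i=\max_{t=\pm1}\operatorname{osc}\psi_i(\cdot,t),\qquad\bar a_i=\sup a_i+D_i.$$
Fix a maximising $t$ and call it the *type* of $i$. Since $2b_i=\psi_i(\cdot,-1)+\psi_i(\cdot,1)$ and $2a_i=\psi_i(\cdot,-1)-\psi_i(\cdot,1)$, we have
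$$\operatorname{osc}a_i\le D_i,\qquad\operatorname{osc}b_i\le D_i,\qquad D_i\le\bar a_i-a_i(y)\le2D_i.\tag{5}$$
Put $D=\operatorname{diag}(D_i)$, $\bar A=\operatorname{diag}(\bar a_i)$ and $\Sigma=\Sigma_{\bar A}$. These matrices are deterministic. As $\bar A-D\succeq A(\mathbf y)$, Lemma A.1 gives
$$D\Sigma D\preceq D.\tag{6}$$
For a set $Q$, write $D(Q)=\sum_{i\in Q}D_i$. Not all $D_i$ vanish, because $\boldsymbol\mu$ is not deterministic.

*Step 3: robustness makes a local variance small.* We show that each cell with $D(T)>0$ supports a deterministic probability vector $\pi_T$ such that
$$D(T)\,\pi_T^\top\Sigma\pi_T\le V:=\frac{416\,\delta}{p_0\min\{1,q/N\}}.\tag{7}$$
One type $t$ carries at least half of $D(T)$. Among the indices in $T$ of that type with $D_i>0$, let $Q$ consist of the $q$ with largest $D_i$, or of all of them if there are fewer. Then
$$D(Q)\ge\tfrac12\min\{1,q/N\}\,D(T).\tag{8}$$
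For $i\in Q$, choose $y_i^+$ and $y_i^-$ with $\psi_i(y_i^+,t)-\psi_i(y_i^-,t)\in[D_i/2,D_i]$. Replace the responses on $Q$ by the $y_i^+$ or by the $y_i^-$. This gives two data sets $\mathbf y^\pm$, with means $\boldsymbol\mu^\pm$ and errors $\mathbf e^\pm$.

Let $A^*$ be diagonal, with entries $\bar a_i$ on $Q$ and $a_i(y_i)$ off $Q$. Put $\Sigma^*=\Sigma_{A^*}$, so that $\Sigma\preceq\Sigma^*$. By (3), the difference $\mathbf u=\boldsymbol\mu^+-\boldsymbol\mu^-$ satisfies $\mathbf u=K(\mathbf g+\mathbf r-A^*\mathbf u)$. Here $\mathbf g$ and $\mathbf r$ vanish off $Q$, and on $Q$,
$$g_i=\psi_i(y_i^+,f_i)-\psi_i(y_i^-,f_i),\qquad
r_i=(\bar a_i-a_i(y_i^+))e_i^+-(\bar a_i-a_i(y_i^-))e_i^-.$$
Hence $\mathbf u=\Sigma^*(\mathbf g+\mathbf r)$, and so
$$\mathbf g^\top\Sigma^*\mathbf g=\mathbf g^\top\mathbf u-\mathbf g^\top\Sigma^*\mathbf r\le\mathbf g^\top\mathbf u+\tfrac12\mathbf g^\top\Sigma^*\mathbf g+\tfrac12\mathbf r^\top\Sigma^*\mathbf r.$$
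Let $D_Q$ be $D$ with its entries off $Q$ set to zero. Since $A^*-D_Q\succeq A(\mathbf y^+)$, Lemma A.1(3) gives $\mathbf r^\top\Sigma^*\mathbf r\le\sum_{i\in Q}r_i^2/D_i$.

By (5), $|r_i|\le2D_i(|e_i^+|+|e_i^-|)$. On $E_t$ we also have $D_i/4\le g_i\le5D_i/4$ for $i\in Q$. Therefore, on $E_t$,
$$\mathbf g^\top\Sigma\mathbf g\le\mathbf g^\top\Sigma^*\mathbf g\le\sum_{i\in Q}D_i\Big(\tfrac52(|e_i^+|+|e_i^-|)+4(|e_i^+|+|e_i^-|)^2\Big).$$
The right side has expectation at most $(5\delta+16\delta^2)D(Q)\le13\delta D(Q)$. So some outcome in $E_t$ has $\mathbf g^\top\Sigma\mathbf g\le13\delta D(Q)/p_0$. Fix that $\mathbf g$ and set $\pi_T=\mathbf g/\sum_ig_i$. Since $\sum_ig_i\ge D(Q)/4$, we get $\pi_T^\top\Sigma\pi_T\le208\delta/(p_0D(Q))$. With (8), this proves (7).

*Step 4: accuracy makes the same variances large.* Now use clean data. If $D_i>0$, define
$$\zeta_i=\frac{b_i(y_i)-b_i(0)+(\bar a_i-a_i(y_i))f_i}{D_i},\qquad
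\eta_i=\frac{(\bar a_i-a_i(y_i))e_i}{D_i}.$$
If $D_i=0$, both numerators vanish, and we set $\zeta_i=\eta_i=0$. By (5), $|\zeta_i|\le2(1+|f_i|)$ and $|\eta_i|\le2|e_i|$.

With $\mathbf b^0=(b_i(0))_i$, equation (3) reads
$$\boldsymbol\mu-\mathbf m=K\big(\mathbf b^0-\bar A\mathbf m+D(\zeta+\eta)-\bar A(\boldsymbol\mu-\mathbf m)\big).$$
By Lemma A.1(1), $\boldsymbol\mu$ equals a deterministic vector plus $\Sigma D(\zeta+\eta)$.

Put $Z_{iT}=\mathbb E[\omega_T(\zeta_i+\eta_i)]$. The variable $\zeta_i$ is a function of $(f_i,\varepsilon_i)$ alone, so $\mathbb E[\omega_T\zeta_i]=\mathbb E[\mathbb E[\omega_T\mid f_i]\,\zeta_i]$. Condition (iii) then gives $\sum_T|\mathbb E[\omega_T\zeta_i]|\le2\kappa\Delta$. Applying Bessel's inequality to $\eta_i$, we obtain
$$\Big(\sum_TZ_{iT}^2\Big)^{1/2}\le2\kappa\Delta+2(\mathbb Ee_i^2)^{1/2}\le(2\kappa+1)\Delta.\tag{9}$$

For a cell with $D(T)>0$, condition (ii) gives $\mathbb E[\omega_T\pi_T^\top\boldsymbol\mu]\ge\Delta-\delta\ge\Delta/2$. Since $\omega_T$ is centred, Cauchy–Schwarz and (6) also give
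$$\big(\mathbb E[\omega_T\pi_T^\top\boldsymbol\mu]\big)^2=(\pi_T^\top\Sigma DZ_{\cdot T})^2\le(\pi_T^\top\Sigma\pi_T)\sum_iD_iZ_{iT}^2.\tag{10}$$
Multiply by $D(T)$ and sum over these cells. By (7) and (9),
$$\frac{\Delta^2}4\sum_iD_i\le V\sum_iD_i\sum_TZ_{iT}^2\le V(2\kappa+1)^2\Delta^2\sum_iD_i.$$
Thus $V\ge1/(4(2\kappa+1)^2)$, which proves the lemma. ∎

It remains to verify (i)–(iii). We use the standard bump construction (Tsybakov, 2009). Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. For each dyadic cube $T$ of side $h\le1$ and centre $z_T$, let $\phi_T(x)=\phi((x-z_T)/h)$. Each point lies in at most $2^d$ of the supports. The cells are the nonempty sets of design points in the cubes. We take $\Delta=c_0h^s$ for a small constant $c_0$.

**Hölder functions.** Let $f=U+\Delta\sum_T\omega_T\phi_T$. Here $U$ is uniform on $[-2,2]$, the $\omega_T$ are uniform signs, and all are independent. Derivatives of order $j$ of the sum are $O(h^{-j})$. So for small $c_0$ we have $\|f-U\|_{C^s}\le1/8$, and $f/3$ satisfies (H).

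We apply the lemma, with noise $3\varepsilon$, to the estimator $\mathbf y\mapsto3\mu(\mathbf y/3)$. This is again the mean of a conjugate GP, and we can take $\delta=3R(\mu)$.

Condition (i) holds with $p_0=1/16$, and (ii) is immediate. Given $f_i$ and all other signs, $\omega_T$ is still uniform, except on an event of probability $\Delta\phi_T(x_i)/2$. By Jensen's inequality, $\mathbb E|\mathbb E[\omega_T\mid f_i]|\le\Delta\phi_T(x_i)/2$. As $|f_i|\le3$, condition (iii) holds with $\kappa=2^{d+1}$.

**Matérn draws.** Let $K_0$ be the true covariance of $\mathbf f$. Let $g=\sum_Tv_T\phi_T$ and $l=\lceil s+d/2\rceil$. Plancherel's identity and the bounded overlap give
$$\int|\hat g|^2(1+|\xi|^2)^{s+d/2}\,d\xi\le h^{-2s-d}\int|\hat g|^2(1+h^2|\xi|^2)^l\,d\xi\lesssim h^{-2s}\sum_Tv_T^2.$$
By Fourier inversion, Cauchy–Schwarz and the lower bound on the spectral density, every $\lambda\in\mathbb R^n$ satisfies
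$$\Big(\sum_i\lambda_ig(x_i)\Big)^2\lesssim h^{-2s}\Big(\sum_Tv_T^2\Big)\lambda^\top K_0\lambda.$$
Put $\Phi_{iT}=\phi_T(x_i)$. The last display says that $\Delta^2\Phi\Phi^\top\preceq K_0$ for small $c_0$. We can therefore realise
$$\mathbf f=\mathbf f^0+\Delta\Phi\omega,\tag{11}$$
where $\omega$ is standard normal and independent of the centred Gaussian vector $\mathbf f^0$. This gives (ii). It also gives $\mathbb E[\omega_T\mid f_i]=\Delta\phi_T(x_i)f_i/\operatorname{Var}f_i$, so (iii) holds with a constant $\kappa$.

For (i), recall that the support of a centred Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008, Lemma 5.1). The process is continuous on $[0,1]^d$. By the same Fourier argument, its Hilbert space contains the restrictions of all smooth compactly supported functions, including the constants $\pm1$. Hence $\mathbb P(\|f\mp1\|_\infty\le1/4)>0$, and these probabilities do not depend on $n$.

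**Choice of scale.** In both models, choose a dyadic $h$ with $h\le(q/n)^{1/(s+d)}<2h$. Then $2h>1/M$, so $N\le(Mh+1)^d\le3^dnh^d$. Lemma A.2 gives
$$R(\mu)\gtrsim\min\{h^s,\,q/(nh^d)\}\asymp(q/n)^{s/(s+d)}.\qquad∎$$

**Squared exponential draws.** For the claim in Section 4, use one cell, with $N=n$ and $\omega=f_1/\sqrt{\operatorname{Var}f_1}$. The kernel is bounded below on the unit cube, so (ii) and (iii) hold with constant $\Delta$ and $\kappa$. Its Hilbert space is dense in $C([0,1]^d)$ (Steinwart, 2001), so the support theorem gives (i). Lemma A.2 yields $R(\mu)\gtrsim q/n$.

### A.2 Proof of Proposition 3.2

We follow the proof of Lemma A.2 with the same random functions. Now $\delta\lesssim\bar R(\mu)$ is a bound on $(\mathbb E|\mathbf e|^2/n)^{1/2}$.

Suppose first that some $\mu_i$ is deterministic, or that the loss coefficients are unbounded. Then Step 1 and the first inequality in (4) give $n\delta^2\ge9p_0/16$. This suffices, because $s\ge d/2$.

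Otherwise all $D_i$ equal some $D_0\in(0,\infty)$, and (6) gives $D_0\Sigma\preceq I$. Repeat Step 3 with $Q=\{i\}$ and with $\bar A$ in place of $A^*$. This gives $\mathbf u=\Sigma(\mathbf g+\mathbf r)$, where $\mathbf g$ is as before and $|r_j|\le2D_0(|e_j^+|+|e_j^-|)$ for every $j$. Consequently,
$$|\Sigma\mathbf g|\le3(|\mathbf e^+|+|\mathbf e^-|).$$
On $E_t$, the only nonzero entry of $\mathbf g$ is at least $D_0/4$. Taking expectations shows that every column of $D_0\Sigma$ has norm at most $24\sqrt n\,\delta/p_0$. If $\pi_T$ is uniform on $T$, it follows that
$$|T|\,D_0\,\pi_T^\top\Sigma\pi_T\le24\sqrt{Nn}\,\delta/p_0.$$

Assume $\delta\le\Delta/2$. Condition (ii) gives $\sum_T|T|\,\mathbb E[\omega_T\pi_T^\top\boldsymbol\mu]\ge n\Delta/2$. Cauchy–Schwarz, (10) and the first inequality in (9) then yield
$$\frac{n\Delta^2}4\le\sum_T|T|\big(\mathbb E[\omega_T\pi_T^\top\boldsymbol\mu]\big)^2\le\frac{24\sqrt{Nn}\,\delta}{p_0}\;n(2\kappa+1)^2\Delta^2.$$
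Hence $\delta\gtrsim\min\{h^s,(Nn)^{-1/2}\}$. Take $h\asymp n^{-2/(2s+d)}$. Since $s\ge d/2$, we have $h\gtrsim1/M$ and so $N\lesssim nh^d$. Both terms are then at least of order $n^{-2s/(2s+d)}$. ∎

### A.3 Proof of Proposition 3.3

We first record three facts that are also used for refitting.

**Approximation.** Each dyadic cube $T$ of side $h$ has a polynomial $P_T$ of degree at most $\lfloor s\rfloor$ with the following property.

- Under (H), $|f-P_T|\lesssim h^s$ on $T$.
- Under (M), $f(x)-P_T(x)$ is centred Gaussian with standard deviation $\lesssim h^s$, for each $x\in T$.

The first case is Taylor's theorem. For the second, split the spectral representation of $f$ at $|\xi|=1/h$. Let $P_T$ be the Taylor polynomial of degree $\lfloor s\rfloor$ of the low-frequency part, taken at the centre of $T$. The error variance is at most a constant times
$$\int\min\{1,h|\xi|\}^{2\lfloor s\rfloor+2}\,|\xi|^{-2s-d}\,d\xi\lesssim h^{2s}.$$

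**Gram matrices.** Let $N$ be the number of design points in $T$, and put $\mathbf p_i=\mathbf p(x_i)$. Sums over $i$ run over these points. We have $|\mathbf p|\le C_0$ on $T$. Set $\gamma=1/(8C_0^2)$.

By convergence of Riemann sums, there is a constant $C_1\ge1$ such that $nh^d\ge C_1q$ implies
$$N\asymp nh^d,\qquad q\le\gamma N,\qquad\sum_i\mathbf p_i\mathbf p_i^\top\succeq\tfrac N2I.\tag{12}$$
After deleting at most $2\gamma N$ terms, the last sum is still at least $\frac N4I$.

**The error of one fit.** Consider an RCGP with kernel $k_{h,\tau}$, model variance $\tau^2$, and weight given by $w^2=\frac{\tau^2}2W((y-m(x))/c)$. Suppose that $m$ is a polynomial of degree at most $\lfloor s\rfloor$ on $T$.

Let $\tilde y_i$ be the contaminated data. Write $W_i$ and $W_i'$ for $W$ and $W'$ evaluated at $(\tilde y_i-m(x_i))/c$. On $T$, write $\mu-m=\mathbf p^\top\hat\beta$ and $P_T-m=\mathbf p^\top\beta$. The normal equations from (1) and (2) give
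$$\hat\beta-\beta=G^{-1}\mathbf v,\qquad G=I+\sum_iW_i\mathbf p_i\mathbf p_i^\top,\tag{13}$$
where
$$\mathbf v=\sum_i\mathbf p_i\Big(W_i\big(\tilde y_i-P_T(x_i)\big)-\frac{\tau^2}cW_i'\Big)-\beta.$$
By (12), we also have $|\beta|^2\le\frac2N\sum_i(P_T-m)(x_i)^2$.

*Proof of the proposition.* Here $m=0$, $c=1$ and $W(y)=1/(1+y^2)$. Assume $h\le1$ and $nh^d\ge C_1q$.

Put $Y=(\gamma N)^{-1}\sum_iy_i^2$, using the clean data. At most $\gamma N$ indices have $y_i^2>Y$. Deleting these and the outliers shows that
$$\|G^{-1}\|\le4(1+Y)/N.$$
The fourth moment of $Y$ is bounded.

We compare $\mathbf v$ with
$$\mathbf v_0=\sum_i\mathbf p_i\big(W(y_i)\varepsilon_i-\sigma^2W'(y_i)\big).$$
Given $f$, these summands are independent, and they are centred by Gaussian integration by parts. Each has norm at most $C_0(|\varepsilon_i|+\sigma^2)$. Expanding the fourth moment gives $\|\mathbf v_0\|_{L^4}\lesssim\sigma\sqrt N$.

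The functions $W$, $yW$ and $W'$ are bounded, and $\tau^2-\sigma^2=1/n$. Hence, for every contamination,
$$|\mathbf v-\mathbf v_0|\lesssim\sum_i|f_i-P_T(x_i)|+q(1+\|f\|_\infty)+N/n+|\beta|.$$
Both $\|f\|_\infty$ and $|\beta|$ have bounded fourth moments. For $\|f\|_\infty$ under (M), this is Fernique's theorem. So $\|\mathbf v\|_{L^4}\lesssim\sigma\sqrt N+Nh^s+q$. Applying Cauchy–Schwarz to (13) gives
$$R(\mu)\lesssim h^s+\frac\sigma{\sqrt{nh^d}}+\frac q{nh^d}.$$

Let $h$ be the least integer power of two with $h\ge C_1^{1/d}\rho_{\rm conj}^{1/s}$. Since $\rho_{\rm conj}\ge(q/n)^{s/d}$, we have $nh^d\ge C_1q$. If $h\le1$, all three terms above are $\lesssim\rho_{\rm conj}$. If $h>1$, then $\mu=0$ and $\rho_{\rm conj}\gtrsim1$, so the claim again holds. ∎

### A.4 Proof of Proposition 3.4

**Part (a).** Use the single bump $\phi((x-x_1)/h)$, with $h\le1$ and $\Delta=c_0h^s$. On the design, write $f=f^0+\Delta\omega\,\phi((\cdot-x_1)/h)$. Under (H), take $f^0=0$ and let $\omega$ be a uniform sign. Under (M), the argument for (11) gives this representation with $\omega$ standard normal and independent of $f^0$.

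Condition on $f^0$ and $|\omega|$, and restrict to $|\omega|\in[1/2,1]$. This event has constant probability. The two signs are equally likely, and their values of $f(x_1)$ differ by at least $\Delta$.

Let $N$ be the number of design points in the support of the bump. In each of the following cases, the two clean data sets can be coupled to differ in at most $q$ coordinates with probability at least $1/2$.

- If $N\le q$, use the same noise for both.
- If $N\Delta\le\sigma q/2$, couple each coordinate maximally. Each of the $N$ affected coordinates differs with probability at most $\Delta/\sigma$, and Markov's inequality applies.
- If $\sqrt N\Delta\le\sigma/2$, couple the whole vectors maximally. Their total variation distance is at most $\sqrt N\Delta/\sigma$.

Under the positive sign, let the contamination replace the data by their coupled copy whenever this changes at most $q$ coordinates. With probability at least $1/2$, the estimator then receives the same input under both signs. In each case $R(\hat f)\gtrsim\Delta$.

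Let $\rho$ be the largest of the three terms in $\rho_\star$, and take $h=c\rho^{1/s}$ for a small constant $c$. If $h\le1/M$, then $N=1\le q$. Otherwise $N\le3^dnh^d$, and the case corresponding to the largest term applies. Hence $R(\hat f)\gtrsim\rho_\star$.

**Part (b).** Put
$$S_j=\max\big\{\rho_\star,\ (q/n)^{\frac sd(1-\theta^j)}\big\}.$$
This sequence is nonincreasing, and $S_0\ge1$. The definitions give, for $j\ge1$,
$$\frac qnS_{j-1}\le S_j^{1+d/s},\qquad\frac{\sigma q}n\le S_j^{1+d/s},\qquad\frac{\sigma^2}n\le S_j^{2+d/s}.\tag{14}$$
Let $h_j$ be the integer power of two in $[BS_j^{1/s},2BS_j^{1/s})$. Set
$$c_j=\Lambda(C_2S_{j-1}+\sigma),\qquad\Lambda=C_3\sqrt{\log n}.$$
The constants $B,C_2,C_3\ge1$ are chosen below, with $B^d\ge C_1$. Then $nh_j^d\ge C_1q$.

If $h_1>1$, then $S_1\gtrsim1$ and hence $\rho_\star\gtrsim1$. In that case we take $h_j=2$ in every round, and $\mu_J=0$ satisfies the claim. From now on assume $h_1\le1$. The partitions are nested, so $\mu_{j-1}$ is a polynomial on each cube of round $j$, and (13) applies.

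Fix $x$, and let $X$ be the design together with $x$. Let $E$ be the event that
$$|f|\le\Lambda\ \text{ on }X,\qquad\max_i|\varepsilon_i|\le\Lambda\sigma,$$
and that, for every dyadic cube $T$ of side $h$ with $nh^d\ge C_1q$,
$$|f-P_T|\le\Lambda h^s\ \text{ on }X\cap T,\qquad\Big|\sum_i\mathbf p_i\varepsilon_i\Big|\le\Lambda\sigma\sqrt N.$$
These are $O(n\log n)$ conditions on Gaussian or deterministic quantities. For any fixed $L$, a large enough $C_3$ gives $\mathbb P(E^c)\lesssim n^{-L}$.

We show by induction that on $E$, for every contamination,
$$|\mu_j-f|\le\Lambda C_2S_j\quad\text{on }X.\tag{15}$$
This holds for $j=0$. Suppose it holds for $j-1$. Every uncontaminated residual is then at most $c_j$ in absolute value, so it has $W_i=1$ and $W_i'=0$. In particular, $G\succeq\frac N4I$.

An uncontaminated point contributes $\mathbf p_i(\varepsilon_i+f_i-P_T(x_i))$ to $\mathbf v$. Replacing it by an outlier changes this contribution by $O(c_j+\Lambda h_j^s)$, because $W$, $uW(u)$ and $W'$ are bounded and $\tau=c_j$. The same bound holds for $|\beta|$. Therefore
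$$|\mathbf v|\lesssim\Lambda\sigma\sqrt N+\Lambda Nh_j^s+qc_j.$$
By (13) and (14), there is a constant $C_4$, independent of $B$, $C_2$ and $C_3$, such that on $X$,
$$|\mu_j-f|\le C_4\Lambda\Big(h_j^s+\frac\sigma{(nh_j^d)^{1/2}}+\frac{q(C_2S_{j-1}+\sigma)}{nh_j^d}\Big)\le C_4\Lambda\big((2B)^s+2+C_2B^{-d}\big)S_j.$$
Choose $B^d=\max\{C_1,2C_4\}$, and then $C_2=\max\{1,2C_4((2B)^s+2)\}$. This proves (15).

Off $E$ we still have $G\succeq I$. The normal equations then give $|\hat\beta|\lesssim nc_j\lesssim n\Lambda$ in every round, so $|\mu_J(x)|\lesssim J_nn\Lambda$. Since $f(x)$ has a bounded fourth moment, a large $L$ makes the contribution of $E^c$ to the root mean square error $O(n^{-s/d})$. Hence $R(\mu_J)\lesssim\sqrt{\log n}\,S_J$.

Finally, $\theta^{J_n}\le1/\log n$, so
$$(q/n)^{\frac sd(1-\theta^{J_n})}\le e^{s/d}(q/n)^{s/d}\lesssim\rho_\star.\qquad∎$$
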